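# Global Analysis of Information-Geometric Optimization on Max-k-Cut: A Concave Expected Fitness Landscape for k ≥ 4

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-geometric optimization (IGO) is analyzed on a multimodal, NP-hard problem: weighted Max-$k$-Cut on $N$ vertices, i.e., coloring a graph with $k$ labels and few conflicts. Offspring are drawn from centered Gaussians with unit variances and an adaptive correlation matrix. They are decoded by an arg max and weighted by their fitness values, not by ranks. It is proven that the expected fitness is a concave function of the correlation matrix for all graphs if and only if $k\ge4$. For such $k$, a strategy with any population size and a suitably small learning rate comes within $O(\varepsilon)$ of the best distribution of the family, in expectation, in $O(k^2N^3\varepsilon^{-2}\ln^2(\mathrm e/\varepsilon))$ generations. In particular, it attains the Frieze–Jerrum approximation ratio up to this error, without setting up a relaxation. For $k=3$ the ratio $0.832$ is obtained. For $k=2$ the infinite population flow beats random guessing on nearly regular, nearly bipartite graphs, but on other graphs it stays arbitrarily close to ratio $1/2$ forever. Evaluating the offspring after noisy decoding removes this failure and yields ratios arbitrarily close to the Goemans–Williamson constant on all graphs.

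**Keywords**

Approximation Ratio, Graph Coloring, Information Geometry, Maximum Cut, Natural Evolution Strategies

## 1 Introduction

Natural evolution strategies (NES), see Wierstra et al. (2014), and the IGO framework of Ollivier et al. (2017) replace the search for a good point by a gradient ascent in a family of probability distributions. One hope behind this is that the landscape over the distributions is more benign than the original one, so that a local ascent becomes a global search.

Convergence theory has mostly treated cases in which this hope plays no role. Beyer (2014) solved the IGO differential equation on convex quadratic functions and found a $1/t$ law for the ascent of the expected fitness. Recent work treats discrete time on such functions (Kimura and Akimoto, 2026) and convergence to local minima (Gissler, 2026). Beyer closed with two proposals concerning global search. The first was to analyze the IGO equations on multimodal functions. The second was to find out whether it helps to give up *$f$-compliance*, the rule that a better objective value receives a higher utility.

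Cut problems provide a yardstick for both. Random labeling and local search guarantee the fraction $1-1/k$ of the optimum of Max-$k$-Cut. Semidefinite programming followed by Gaussian rounding achieves $\alpha_{\rm GW}=0.878\ldots$ for $k=2$ (Goemans and Williamson, 1995) and $1-1/k+(2+o(1))k^{-2}\ln k$ for large $k$ (Frieze and Jerrum, 1997). Both are best possible under the Unique Games Conjecture (Khot et al., 2007), and NP-hardness for $k=2$ is the subject of a recent preprint (OpenAI, 2026). For simple evolutionary algorithms, the Max-Cut bounds of Zhou et al. (2015) have the leading factor $1/2$. Zhao et al. (2020) applied NES to Max-Cut empirically. Caramanis et al. (2023) constructed distribution families with benign landscapes, but sampling from these families may be intractable.

This paper shows that a Gaussian family, from which sampling is trivial, already has a benign landscape. For $k\ge4$ the expected cut is exactly concave in the correlation matrix, for every graph (Theorem 1). A finite population strategy that sees only fitness values therefore approaches the global optimum of the family in polynomially many generations. It reaches the Frieze–Jerrum ratio up to an arbitrarily small error (Theorem 2). For $k=3$ concavity fails slightly, and the ratio $0.832$ is proven instead of $0.836$.

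For $k=2$ the failure is serious. The infinite population flow can converge prematurely (Theorem 3), although it does well on nearly bipartite graphs with balanced degrees (Theorem 4). A non-$f$-compliant utility restores the Goemans–Williamson ratio up to an arbitrarily small loss (Theorem 5). For this family and fitness-proportional utilities, Beyer's second question thus has a positive answer.

The edge weights can be read off from polynomially many fitness values, so no new problem becomes tractable here. The point is that a generic strategy achieves these ratios without being told about edges. The concavity theorem and the analysis of two labels appear to be new. The decoding is the rounding rule of Frieze and Jerrum. The use of relative entropy as a potential is the mirror descent argument of Nemirovski and Yudin (1983); see Raskutti and Mukherjee (2015) for its relation to natural gradients. Log-determinant potentials with single-sample gradients are known from bandit optimization (Abernethy et al., 2008; Kotłowski and Neu, 2019).

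Section 2 introduces the model. Section 3 determines the shape of the landscape, and Section 4 derives the resulting dynamics. Section 5 treats two labels, and Section 6 concludes.

## 2 IGO for Cut Problems in Brief

### 2.1 Fitness Model and Search Distribution

Let $w_{ij}=w_{ji}\ge0$ be edge weights with $w_{ii}=0$ and $\sum_{i<j}w_{ij}=1$. The function to be maximized is

$$f(\boldsymbol y)=\sum_{i<j}w_{ij}\,\mathbf 1[y_i\ne y_j],\qquad \boldsymbol y\in\{1,\dots,k\}^N. \tag{1}$$

Its maximum is denoted by $\hat f$ and a maximizer by $\hat{\boldsymbol y}$.

An individual consists of $k$ independent vectors $\boldsymbol x_1,\dots,\boldsymbol x_k\sim\mathcal N(\mathbf 0,\mathbf C)$, one per label. It is decoded by $y_i=\arg\max_a(\boldsymbol x_a)_i$. The parameter $\mathbf C$ ranges over the set $\mathcal C$ of positive definite $N\times N$ matrices with unit diagonal. The closure of this set is written $\overline{\mathcal C}$, and $\mathbf K:=\mathbf C^{-1}$.

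Let $(X_a,Y_a)$, $a=1,\dots,k$, be independent standard normal pairs with correlation $c$. The *collision probability* $h_k(c)$ is the probability that $\arg\max_aX_a=\arg\max_aY_a$. The expected fitness is

$$E_f(\mathbf C)=1-\sum_{i<j}w_{ij}\,h_k(C_{ij}). \tag{2}$$

### 2.2 The IGO Flow and Its Finite Population Version

Let $W\in[0,1]$ be the utility of an individual and $E_W$ its expected value. Except in Section 5.3, $W=f(\boldsymbol y)$. Differentiating the Gaussian density gives

$$\mathbf G:=\nabla_{\mathbf C}E_W=\frac12\,\mathrm E\Big[W\sum_{a}(\mathbf K\boldsymbol x_a\boldsymbol x_a^{\rm T}\mathbf K-\mathbf K)\Big]. \tag{3}$$

The Fisher metric is $\frac k2\mathrm{Tr}[(\mathbf K\,\mathrm d\mathbf C)^2]$, and the tangent vectors of $\mathcal C$ have zero diagonal. Hence the natural gradient flow is

$$\frac{\mathrm d\mathbf C}{\mathrm dt}=\frac2k\mathbf C(\mathbf G-\mathbf D)\mathbf C\quad\Longleftrightarrow\quad\frac{\mathrm d\mathbf K}{\mathrm dt}=-\frac2k(\mathbf G-\mathbf D),\qquad\mathbf C(0)=\mathbf I, \tag{4}$$

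where the diagonal matrix $\mathbf D$ keeps $C_{ii}=1$. Apart from $\mathbf D$ and the factor $1/k$, this is the covariance equation of Beyer (2014).

By the Cauchy–Schwarz inequality, the Fisher speed of the flow is at most the standard deviation of $W$. The solution therefore exists in $\mathcal C$ for all $t\ge0$, and $E_W$ is non-decreasing along it. Beyer's standardized utility $(f-E_f)/\sigma_f$ traverses the same curve faster, since the standard deviation $\sigma_f$ of $f$ is below one.

In the finite population strategy, each generation samples $\lambda\ge1$ individuals $(\boldsymbol x_{l1},\dots,\boldsymbol x_{lk})$ with utilities $W_l$. Starting from $\mathbf C=\mathbf I$, the update is

$$\mathbf S=\frac1\lambda\sum_{l=1}^\lambda(W_l-b_l)\Big(\frac1k\sum_a\boldsymbol x_{la}\boldsymbol x_{la}^{\rm T}-\mathbf C\Big),\qquad \mathbf C'=\mathbf C+\eta\,(\mathbf S-\mathbf C\mathbf D\mathbf C). \tag{5}$$

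The baseline $b_l\in[0,1]$ must not depend on individual $l$. It may be, e.g., the mean utility of the others. The diagonal matrix $\mathbf D$ solves $\sum_jC_{ij}^2D_{jj}=S_{ii}$, which is a positive definite linear system. The update is skipped if $\mathbf B:=\mathbf K^{1/2}(\mathbf C'-\mathbf C)\mathbf K^{1/2}$ has Frobenius norm $\|\mathbf B\|>1/2$. Thus $\mathbf C$ stays in $\mathcal C$.

## 3 On the Shape of the Expected Fitness Landscape

According to (2), the shape of the landscape is determined by $h_k$. The Hermite expansion shows that $h_k$ is a power series whose coefficients are nonnegative and sum to one (Frieze and Jerrum, 1997). So $h_k$ is continuous on $[-1,1]$ and convex on $[0,1]$. The difficulty lies in the range $c<0$, which is where a good cut places its edges.

### 3.1 Derivatives of the Collision Probability

Let $k\ge3$ and $|c|<1$. Put $U_a=X_1-X_a$ and $V_a=Y_1-Y_a$ for $a=2,\dots,k$. With the unit step function $H$,

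$$h_k(c)=k\,\mathrm E\prod_{a=2}^kH(U_a)H(V_a),\qquad\mathrm{Cov}(U_a,V_b)=c\,(1+\delta_{ab}). \tag{6}$$

The identity of Plackett (1954) will be used repeatedly. For a nondegenerate centered Gaussian vector $\boldsymbol Z$ and $i\ne j$, the derivative of $\mathrm E[F(\boldsymbol Z)]$ with respect to $\mathrm{Cov}(Z_i,Z_j)$ is $\mathrm E[\partial_i\partial_jF]$. For products of step functions, the resulting Dirac factors stand for a density times a conditional probability. In particular, orthant probabilities increase with the off-diagonal covariances (Slepian's inequality).

For $A,B\subseteq\{2,\dots,k\}$, let $\mathcal T(A,B)\ge0$ be the expectation in (6) with $H(U_a)$ replaced by $\delta(U_a)$ for $a\in A$, and $H(V_b)$ replaced by $\delta(V_b)$ for $b\in B$. By symmetry it depends only on $|A|$, $|B|$ and $|A\cap B|$. Write

$$T_1=\mathcal T(\{2\},\{2\}),\qquad T_2=\mathcal T(\{2\},\{3\}),$$

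and write $M_j$ for the value with $|A|=|B|=2$ and $|A\cap B|=j$. Values that do not exist for small $k$ occur below only with coefficient zero. Plackett's identity gives

$$h_k'=k(k-1)\big[2T_1+(k-2)T_2\big]. \tag{7}$$

Both terms can be expressed by equicorrelated orthant probabilities. Let $\boldsymbol\Sigma$ be the $m\times m$ matrix with unit diagonal and off-diagonal entries $\omega\in(0,1)$. Let $\boldsymbol Z,\boldsymbol Z'$ be jointly Gaussian and centered, each with covariance $\boldsymbol\Sigma$, and with cross-covariance $c\boldsymbol\Sigma$. Define

$$Q_{m,\omega}(c;u,v)=\Pr[Z_j\le u,\ Z_j'\le v\text{ for all }j],\qquad Q_{0,\omega}=1.$$

Given $U_2=V_2=0$, the other $U_a$ have covariance $\delta_{ab}+\frac12$, as do the other $V_a$. Their cross-covariance is $c$ times this. Therefore

$$T_1=\frac{Q_{k-2,1/3}(c;0,0)}{4\pi\sqrt{1-c^2}}. \tag{8}$$

As for $T_2$, the density of $(U_2,U_3,V_2,V_3)$ at $(0,p,q,0)$ is

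$$\frac1{12\pi^2(1-c^2)}\exp\Big(-\frac{p^2+q^2+cpq}{3(1-c^2)}\Big).$$

For $a\ge4$ one has

$$U_a=\tfrac13(U_2+U_3)+(\bar X-X_a),\qquad\bar X=\tfrac13(X_1+X_2+X_3), \tag{9}$$

and likewise for $V_a$. The terms $\bar X-X_a$ and $\bar Y-Y_a$ are independent of $(U_2,U_3,V_2,V_3)$. They have covariance $\delta_{ab}+\frac13$ and cross-covariance $c$ times this. Substituting $p=\ell r$ and $q=\ell r'$ with $\ell^2=\frac32(1-c^2)$ yields

$$T_2=\frac1{8\pi^2}\int_0^\infty\!\!\int_0^\infty\mathrm e^{-\Omega/2}\,Q_{m,1/4}(c;\kappa r,\kappa r')\,\mathrm dr\,\mathrm dr', \tag{10}$$

where

$$m=k-3,\qquad\Omega=r^2+r'^2+crr',\qquad\kappa^2=(1-c^2)/8.$$

### 3.2 How Fast Orthant Probabilities Grow

Slepian's inequality is needed in a quantitative form.

**Lemma 1 (Growth of orthant probabilities).** *Let $m\ge1$ and $c=-\cos\theta$ with $0<\theta\le\pi/2$. Define $\varrho\ge0$ by $\varrho^2=(u^2+v^2-2cuv)/(1-c^2)$. Then*

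$$\partial_c\ln Q_{m,\omega}(c;u,v)\ \ge\ \frac{\exp\big(-\sqrt{\pi/2}\,\varrho-\varrho^2/2\big)}{\theta\sin\theta}. \tag{11}$$

*Proof.* Let $\varphi_c$ and $\Phi_c$ be the density and the distribution function of a standard normal pair with correlation $c$. Then $\partial_c\Phi_c=\varphi_c$, and

$$\frac{\Phi_c(u,v)}{\varphi_c(u,v)}=\int_0^\infty\!\!\int_0^\infty\exp\Big(\frac{u(p-cq)+v(q-cp)}{1-c^2}-\frac{R^2}2\Big)\mathrm dp\,\mathrm dq,\qquad R^2=\frac{p^2+q^2-2cpq}{1-c^2}.$$

Since $c\le0$, this ratio increases in $u$ and in $v$.

By the Cauchy–Schwarz inequality, the linear term in the exponent is at most $\varrho R$. In polar coordinates for the norm $R$, the quadrant is a wedge of angle $\theta$, and the Jacobian is $R\sin\theta$. Hence

$$\frac{\Phi_c}{\varphi_c}\le\theta\sin\theta\int_0^\infty\mathrm e^{\varrho R}R\,\mathrm e^{-R^2/2}\,\mathrm dR\le\theta\sin\theta\;\mathrm e^{\sqrt{\pi/2}\,\varrho+\varrho^2/2}. \tag{12}$$

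The last step is the Gaussian concentration bound $\mathrm E\,\mathrm e^{\varrho F}\le\mathrm e^{\varrho\mathrm EF+\varrho^2/2}$ for $1$-Lipschitz $F$. It is applied to the length of a planar standard normal vector.

Now write $Z_j=\omega Z_1+\tilde Z_j$ and $Z_j'=\omega Z_1'+\tilde Z_j'$ for $j\ge2$. The residuals are independent of $(Z_1,Z_1')$ and have cross-covariances $c(\Sigma_{ij}-\omega^2)$, where $\Sigma_{ij}-\omega^2>0$. Conditioning on the residuals gives $Q=\mathrm E\,\Phi_c(\tilde u,\tilde v)$ with random thresholds $\tilde u\le u$ and $\tilde v\le v$.

The parameter $c$ enters through the first pair and through the residuals. The second contribution to $\partial_cQ$ is nonnegative by Slepian's inequality. By the monotonicity of the ratio, the first is

$$\mathrm E\,\varphi_c(\tilde u,\tilde v)\ \ge\ \frac{\varphi_c(u,v)}{\Phi_c(u,v)}\,Q.$$

Together with (12) this proves the claim. □

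### 3.3 Four or More Labels

Let $k\ge4$ and $c=-\gamma=-\cos\theta$ with $0\le\gamma<1$. The two terms of (7) are differentiated in turn. The quantity

$$P:=3M_2+mM_1$$

will appear in them with opposite signs.

*The first term.* Plackett's identity applied to (8) gives

$$2T_1'=-\frac{2\cos\theta}{\sin^2\theta}\,T_1+(k-2)P.$$

The last summand equals $2T_1\,\partial_c\ln Q_{k-2,1/3}(c;0,0)$. By Lemma 1 it is at least $2T_1/(\theta\sin\theta)$. Thus $2T_1'\ge(k-2)(1-\theta\cot\theta)P$.

The bound $\tan\theta\ge\theta+\theta^3/3$ implies $\theta\cot\theta\le3/(3+\sin^2\theta)=3/(4-c^2)$. It follows that

$$2T_1'\ \ge\ (k-2)\,\frac{1-c^2}{4-c^2}\,P. \tag{13}$$

*The second term.* Let $Q$ be the orthant probability in (10). Let $\langle\cdot\rangle$ denote the average over $(r,r')$ with density proportional to the integrand of (10). Define

$$\Lambda=\langle\partial_c\ln Q\rangle,\qquad\mathcal E=\big\langle(r\partial_r+r'\partial_{r'})\ln Q\big\rangle,$$

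where $\partial_c$ acts on the first argument of $Q$ only. Both quantities are nonnegative. Plackett's identity and an integration by parts give, respectively,

$$\Lambda T_2=\tfrac43mM_1+\tfrac13m(m-1)M_0,\qquad\langle\Omega\rangle=2+\mathcal E. \tag{14}$$

Since $\mathrm d\ln\kappa/\mathrm dc=\gamma/(1-c^2)$, differentiating (10) yields

$$\frac{T_2'}{T_2}=-\frac12\langle rr'\rangle+\Lambda+\frac{\gamma\,\mathcal E}{1-c^2}. \tag{15}$$

To eliminate $\langle rr'\rangle$, note that

$$\partial_r\partial_{r'}\mathrm e^{-\Omega/2}=\Big[\frac{4-c^2}4\,rr'-\frac\gamma2(\Omega-1)\Big]\mathrm e^{-\Omega/2}.$$

Multiply by $H(r)H(r')Q/(8\pi^2)$, integrate over the plane, and move both derivatives to the other factor. By (9), $\partial_r$ acts on the step functions as $\ell(\partial_{U_3}+\frac13\sum_{a\ge4}\partial_{U_a})$. Likewise $\partial_{r'}$ acts as $\ell(\partial_{V_2}+\frac13\sum_{a\ge4}\partial_{V_a})$. Collecting the terms by overlap and using (14), one obtains

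$$\begin{aligned}T_2\Big[\frac{4-c^2}4\langle rr'\rangle-\frac\gamma2(1+\mathcal E)\Big]&=\ell^2\Big[M_2+\frac{2m}3M_1+\frac{mM_1+m(m-1)M_0}9\Big]\\&=\frac{1-c^2}2\,(P+\Lambda T_2).\end{aligned}$$

Inserted into (15), this gives

$$T_2'=-\frac{1-c^2}{4-c^2}\,P+\frac{T_2}{4-c^2}\Big[3\Lambda+\frac{3\gamma\,\mathcal E}{1-\gamma^2}-\gamma\Big]. \tag{16}$$

*The sum.* When (13) and (16) are combined according to (7), $P$ cancels:

$$\boxed{\,h_k''\ \ge\ \frac{k(k-1)(k-2)\,T_2}{4-c^2}\Big[3\Lambda+\frac{3\gamma\,\mathcal E}{1-\gamma^2}-\gamma\Big].}\tag{17}$$

**Theorem 1 (Concavity of the expected fitness).** *For every $k\ge4$, the function $h_k$ is convex on $[-1,1]$. Consequently $E_f$ is concave on $\overline{\mathcal C}$ for every graph with nonnegative weights.*

*Proof.* It remains to show that the bracket in (17) is nonnegative. This is immediate if $\mathcal E\ge(1-\gamma^2)/3$.

Otherwise (14) gives $\langle\Omega\rangle\le(7-\gamma^2)/3$. At $(u,v)=(\kappa r,\kappa r')$, the quantity $\varrho$ of Lemma 1 satisfies

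$$\varrho^2=\frac{r^2+r'^2+2\gamma rr'}8\le\frac{1+\gamma}{4(2-\gamma)}\,\Omega,$$

because $2rr'\le r^2+r'^2$. Hence

$$\langle\varrho^2\rangle\le\frac{(1+\gamma)(7-\gamma^2)}{12(2-\gamma)}\le1,$$

the numerator being increasing on $[0,1]$ with final value $12$. In particular $\langle\varrho\rangle\le1$.

Lemma 1 applies since $m\ge1$. Jensen's inequality and $\sqrt{\pi/2}+\frac12<1.76<\ln6$ yield

$$3\Lambda\ \ge\ \frac{3\,\mathrm e^{-\sqrt{\pi/2}-1/2}}{\theta\sin\theta}\ >\ \frac1{2\theta\sin\theta}\ \ge\ \cos\theta=\gamma.$$

The last inequality is $x\sin x\le2$ for $x=2\theta\in[0,\pi]$. The assertion on $E_f$ follows from (2). □

### 3.4 Three Labels

Define

$$\psi(x)=\frac{\arccos x}{\sqrt{1-x^2}}=\int_0^\infty\!\!\int_0^\infty\mathrm e^{-(r^2+r'^2)/2-xrr'}\,\mathrm dr\,\mathrm dr'.$$

For $k=3$, Eqs. (7), (8) and (10) give

$$h_3'(c)=\frac3{4\pi^2}\big[2\psi(-c)+\psi(c/2)\big],\qquad h_3(c)=\frac13+\frac3{4\pi^2}\big[\arccos^2(-c)-\arccos^2(c/2)\big].$$

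This recovers a known formula, see de Klerk et al. (2004). The integral shows that $\psi$ is convex, so $h_3''$ is increasing. From $\psi'=(x\psi-1)/(1-x^2)$ one finds $h_3''(-1)<0<h_3''(-\frac12)$.

Thus $h_3$ is not convex, and neither is $h_2(c)=\frac12+\frac1\pi\arcsin c$. A single edge therefore shows that the condition $k\ge4$ in Theorem 1 is sharp. For $k=3$, however, the tangents overshoot only slightly.

**Lemma 2 (Tangents for three labels).** *For all $|c|<1$, the tangent value $h_3(c)+h_3'(c)(x-c)$ is at most $0.168$ for $x=-\frac12$, and at most $1$ for $x\in\{0,1\}$.*

*Proof.* The derivative of the tangent value with respect to $c$ is $h_3''(c)(x-c)$. For $x\ge-\frac12$ it is first negative, then positive up to $c=x$, and negative afterwards. Since $h_3(-1)=0$, the supremum is $\max\{h_3(x),(1+x)h_3'(-1)\}$. Finally,

$$h_3(-\tfrac12)=0.1639\ldots,\qquad h_3'(-1)=\frac3{2\pi^2}+\frac1{\sqrt3\,\pi}=0.3357\ldots\qquad□$$

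## 4 On the Dynamics of IGO on Cut Landscapes

For a reference matrix $\mathbf C^*\in\overline{\mathcal C}$ and $\varepsilon\in(0,1)$, put $\mathbf C_\varepsilon=(1-\varepsilon)\mathbf C^*+\varepsilon\mathbf I$. This section rests on one condition, which involves a target value $V\in[0,1]$ and a constant $\mu>0$:

$$\mathrm{Tr}\big[\mathbf G(\mathbf C)(\mathbf C_\varepsilon-\mathbf C)\big]\ \ge\ \mu\big[(1-\varepsilon)V-E_f(\mathbf C)\big]\qquad\text{for all }\mathbf C\in\mathcal C. \tag{18}$$

Progress is measured by

$$\Psi(\mathbf C)=\mathrm{Tr}[\mathbf K\mathbf C_\varepsilon]-\ln\det(\mathbf K\mathbf C_\varepsilon).$$

Up to a shift and a factor, this is a relative entropy. It satisfies $\Psi\ge N$ and $\Psi(\mathbf I)\le N\ln(\mathrm e/\varepsilon)$.

### 4.1 The Infinite Population Case

The matrix $\mathbf C_\varepsilon-\mathbf C$ has zero diagonal, so $\mathbf D$ drops out when $\Psi$ is differentiated along (4):

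$$\frac{\mathrm d\Psi}{\mathrm dt}=\mathrm{Tr}\Big[\frac{\mathrm d\mathbf K}{\mathr{d}t}(\mathbf C_\varepsilon-\mathbf C)\Big]=-\frac2k\mathrm{Tr}[\mathbf G(\mathbf C_\varepsilon-\mathbf C)].$$

For $W=f$ the expected fitness is non-decreasing. Inserting (18) and integrating therefore gives

$$\boxed{\,E_f(\mathbf C(t))\ \ge\ V-\varepsilon-\frac{kN\ln(1/\varepsilon)}{2\mu t}.}\tag{19}$$

### 4.2 The Finite Population Case

The same potential tolerates sampling errors without any assumption on the condition number of $\mathbf C$.

**Lemma 3 (Finite populations).** *Assume (18) and let $\lambda\ge1$ be arbitrary. Put*

$$\eta=\frac{\mu\varepsilon}{10kN^2\ln(\mathrm e/\varepsilon)},\qquad n_{\max}=\Big\lceil\frac1{10\eta^2N}\Big\rceil=\Big\lceil\frac{10k^2N^3\ln^2(\mathrm e/\varepsilon)}{\mu^2\varepsilon^2}\Big\rceil. \tag{20}$$

*Then the iterates of (5) satisfy $\mathrm E[E_f(\mathbf C^{(n)})]\ge V-2\varepsilon$ for some $n<n_{\max}$.*

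*Proof.* Condition on the current $\mathbf C$. One has

$$\mathbf B=\frac\eta\lambda\sum_l(W_l-b_l)\,\Pi\mathbf Z_l,\qquad\mathbf Z_l=\frac1k\sum_a\mathbf K^{1/2}\boldsymbol x_{la}\boldsymbol x_{la}^{\rm T}\mathbf K^{1/2}-\mathbf I.$$

Here $\Pi$ is the orthogonal projection onto the symmetric matrices $\mathbf A$ for which $\mathbf C^{1/2}\mathbf A\mathbf C^{1/2}$ has zero diagonal.

The matrix $\mathbf Z_l$ is centered and isotropic: $\mathrm E(\mathrm{Tr}[\mathbf Z_l\mathbf A])^2=\frac2k\|\mathbf A\|^2$ for symmetric $\mathbf A$. Hence $\mathrm E(\Pi\mathbf Z_l)^2=\frac2k\sum_j\mathbf A_j^2$ for an orthonormal basis $(\mathbf A_j)$ of the range of $\Pi$. The corresponding sum over a basis of all symmetric matrices is $\frac{N+1}2\mathbf I$. Using $|W_l-b_l|\le1$, $k\ge2$ and the operator convexity of the square, one gets

$$\mathrm E\,\mathbf B^2\preceq\eta^2N\,\mathbf I,\qquad\mathrm E(\mathrm{Tr}[\mathbf B\mathbf A])^2\le\eta^2\|\mathbf A\|^2,\qquad\Pr\big[\|\mathbf B\|>\tfrac12\big]\le4\eta^2N^2. \tag{21}$$

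Let $\mathbf R=\mathbf K^{1/2}\mathbf C_\varepsilon\mathbf K^{1/2}$ and $\mathbf A=\mathbf R-\mathbf I$. The inequality $x\le2(x-\ln x)$ gives $\mathrm{Tr}\,\mathbf R\le2\Psi$ and $\|\mathbf A\|\le3\Psi$. If the update is performed, $\Psi$ changes by

$$\mathrm{Tr}\big[((\mathbf I+\mathbf B)^{-1}-\mathbf I)\mathbf R\big]+\ln\det(\mathbf I+\mathbf B)\ \le\ -\mathrm{Tr}[\mathbf B\mathbf A]+2\,\mathrm{Tr}[\mathbf B^2\mathbf R].$$

There are three contributions to the expected change:

- By (3), $\mathrm E\,\mathrm{Tr}[\mathbf B\mathbf A]=\frac{2\eta}k\mathrm{Tr}[\mathbf G(\mathbf C_\varepsilon-\mathbf C)]$.
- By (21), the quadratic term has expectation at most $4\eta^2N\Psi$.
- Skipped updates cost at most $\mathrm E\big[|\mathrm{Tr}[\mathbf B\mathbf A]|\,\mathbf 1[\|\mathbf B\|>\frac12]\big]\le6\eta^2N\Psi$, by (21) and the Cauchy–Schwarz inequality.

With $\chi=1+10\eta^2N$ and (18), it follows that

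$$\mathrm E\,\Psi(\mathbf C^{(n+1)})\le\chi\,\mathrm E\,\Psi(\mathbf C^{(n)})-\frac{2\eta\mu}k\Big[(1-\varepsilon)V-\mathrm E[E_f(\mathbf C^{(n)})]\Big].$$

Divide by $\chi^{n+1}$ and sum over $n<n_{\max}$. Since $\chi^{n_{\max}}\ge2$, the weights $\chi^{-n-1}$ sum to at least $1/(20\eta^2N)$. For some $n$ the bracket is therefore at most $10k\eta N\Psi(\mathbf I)/\mu\le\varepsilon$. □

Combining this with Section 3 gives the main performance result. Define

$$\alpha_k:=1-h_k\Big(-\frac1{k-1}\Big).$$

**Theorem 2 (Global performance for three or more labels).** *Let $W=f$ and let the nonnegative weights be arbitrary. Put*

$$V=\max_{\mathbf C\in\overline{\mathcal C}}E_f(\mathbf C)\quad\text{for }k\ge4,\qquad V=0.832\,\hat f\quad\text{for }k=3.$$

*For $k\ge4$ one has $V\ge\alpha_k\hat f$. Moreover, the following holds for all $k\ge3$ and $\varepsilon\in(0,1)$, with $\mu=1$.*

*(a) The flow (4) satisfies (19).*

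*(b) Run strategy (5) with any population size and the parameters (20). In one of the first $n_{\max}$ generations the offspring have expected fitness at least $V-2\varepsilon$. The expected fitness of the best offspring found obeys the same bound.*

*Proof.* Let $\hat{\mathbf C}$ have the entry $1$ where $\hat y_i=\hat y_j$ and $-1/(k-1)$ elsewhere. It is a Gram matrix of vertices of a regular simplex, so $\hat{\mathbf C}\in\overline{\mathcal C}$. By (2), $E_f(\hat{\mathbf C})=\alpha_k\hat f$.

It remains to verify (18). For $k\ge4$, take a maximizer of $E_f$ as $\mathbf C^*$. By Theorem 1, the left-hand side of (18) is at least $E_f(\mathbf C_\varepsilon)-E_f(\mathbf C)$, and $E_f(\mathbf C_\varepsilon)\ge(1-\varepsilon)V$.

For $k=3$, take $\mathbf C^*=\hat{\mathbf C}$. By Lemma 2, the affine function tangent to $E_f$ at $\mathbf C$ is at least $0.832\hat f$ at $\hat{\mathbf C}$, and it is nonnegative at $\mathbf I$. It is thus at least $(1-\varepsilon)V$ at $\mathbf C_\varepsilon$, which is (18). □

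### 4.3 Discussion

The ratio of Frieze and Jerrum is the infimum of

$$\frac k{k-1}\cdot\frac{1-h_k(c)}{1-c}\qquad\text{over }-\frac1{k-1}\le c<1.$$

For $k\ge4$, Theorem 1 shows that it is attained at the left endpoint and equals $\alpha_k$. This agrees with the computations of de Klerk et al. (2004), who give $\alpha_4=0.857\ldots$ and $\alpha_5=0.876\ldots$

For these $k$, Theorem 2 says more than the ratio does. On each single graph, $V$ is at least the expected result of rounding *any* correlation matrix. It therefore dominates every semidefinite relaxation, however strengthened, that is followed by this rounding rule.

As an example, let the graph be 3-colorable. A reference matrix with $-\frac12$ on all edges shows that $1-V\le h_k(-\frac12)$. Let $\Phi$ be the standard normal distribution function. For $c\le0$, Slepian's inequality and the log-concavity of $\Phi$ give

$$h_k(c)=k\,\mathrm E\,\Phi_c(X_1,Y_1)^{k-1}\le k\,\mathrm E\,\Phi\big(\tfrac12(X_1+Y_1)\big)^{2k-2}.$$

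For $c=-\frac12$ the argument has variance $\frac14$. For large $k$, split the expectation at the point $x_0$ with $1-\Phi(x_0)=2\ln k/(k-1)$. This yields

$$h_k(-\tfrac12)\le k\big[k^{-4}+1-\Phi(2x_0)\big]=k^{-3+o(1)}.$$

With $\varepsilon=k^{-3}$, the strategy thus reduces the expected conflict weight from $1/k$ to at most $k^{-3+o(1)}$. This is the exponent behind the coloring algorithm of Karger et al. (1998).

Two laws from the quadratic model reappear as upper bounds. Equation (19) is the $1/t$ law up to a logarithm. Furthermore, the squared Fisher speed of the flow equals $\mathrm dE_f/\mathrm dt$, so its length up to time $t$ is at most $\sqrt t$. For fixed $k$ and $\varepsilon$, the target is reached along a path of length $O(\sqrt N)$.

## 5 Two Labels – On the Use of Non-$f$-Compliant Utilities

Let $k=2$, write $C_{ij}=-\cos\theta_{ij}$, and abbreviate $\langle x\rangle_w=\sum_{i<j}w_{ij}x_{ij}$. Then $1-E_f=\langle\theta\rangle_w/\pi$. For $W=f$, the flow (4) becomes

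$$\frac{\mathrm dK_{ij}}{\mathrm dt}=\frac{w_{ij}}{2\pi\sin\theta_{ij}},\qquad i\ne j. \tag{22}$$

An edge that is already strongly correlated is reinforced faster than the others. This feedback can lock in an early decision.

### 5.1 Premature Convergence with the Plain Fitness

**Theorem 3 (The $f$-compliant flow can be trapped).** *For every $\nu\in(0,1)$ there is a weighted graph with $\hat f\ge1-\nu$ on which the flow (22) satisfies $E_f(\mathbf C(t))\le(\frac12+\nu)\hat f$ for all $t\ge0$.*

*Proof.* Join vertices $1$ and $2$ by an edge of weight $\nu$. Join each of $L>32/\nu^2$ further vertices $j$ to both of them with weight $1/L$. Divide all weights by $2+\nu$. Placing $1$ and $2$ on the same side shows that $\hat f\ge2/(2+\nu)$.

By symmetry, $K_{12}=p$ and $K_{1j}=K_{2j}=q/L$ for some functions $p,q$, and the other off-diagonal entries vanish. Put $\gamma=-C_{12}$ and $\tau=t/(2\pi(2+\nu))$. Then

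$$\frac{\mathrm dp}{\mathrm d\tau}=\frac\nu{\sqrt{1-\gamma^2}},\qquad\frac{\mathrm dq}{\mathrm d\tau}=\frac1{\sqrt{1-C_{1j}^2}},\qquad p(0)=q(0)=0.$$

Note that $K_{jj}\ge1$. The Schur complement for the first two coordinates and the equation $(\mathbf K\mathbf C)_{j1}=0$ give

$$\frac\gamma{1-\gamma^2}=p-\frac{q^2}{LK_{jj}},\qquad|C_{1j}|\le\frac qL(1-\gamma).$$

For small $\tau>0$ one has $q^2<Lp/2$. As long as $q^2\le Lp/2$, the first identity implies $\gamma\ge0$ and $1-\gamma^2\le2/p$. This has two consequences:

- $\mathrm dp/\mathrm d\tau\ge\nu\sqrt{p/2}$, whence $p\ge\nu^2\tau^2/8$.
- $|C_{1j}|\le\frac qL\sqrt{1-\gamma^2}\le L^{-1/2}$, whence $q^2\le2\tau^2$.

Together they give $q^2\le16p/\nu^2<Lp/2$. The strict inequality therefore persists for all $\tau>0$, and $|C_{1j}|\le L^{-1/2}\le\nu$ throughout. Consequently $(2+\nu)E_f\le\nu+1+\frac2\pi\arcsin\nu\le1+2\nu$. □

### 5.2 Graphs with Balanced Degrees

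This trap relies on very unequal degrees. Let $\Delta=\frac N2\max_i\sum_jw_{ij}\ge1$ be the ratio of the largest to the average weighted degree.

**Theorem 4 (Nearly bipartite graphs).** *If $\hat f\ge1-\nu$ with $\nu>0$, the flow (22) satisfies*

$$E_f(\mathbf C(t))\ \ge\ 1-3\sqrt{\Delta\nu}\qquad\text{for all }t\ge2\pi N/\sqrt{\Delta\nu}.$$

*Proof.* Since $E_f$ starts at $\frac12$ and does not decrease, one may assume $\sqrt{\Delta\nu}\le\frac16$. With $\tau=t/(\pi N)$, Eq. (22) integrates to

$$K_{ij}=\frac N2w_{ij}a_{ij},\qquad a_{ij}(\tau)=\int_0^\tau\frac{\mathrm d\tau'}{\sin\theta_{ij}(\tau')}.$$

First, the feedback is bounded. Let $\bar a=\max a_{ij}$. The equation $(\mathbf K\mathbf C)_{ii}=1$ reads

$$K_{ii}=1+\frac N2\sum_jw_{ij}a_{ij}\cos\theta_{ij}\ \le\ 1+\Delta\bar a. \tag{23}$$

The variance of coordinate $i$ given coordinate $j$ is $\sin^2\theta_{ij}$. It is at least the variance given all other coordinates, which is $1/K_{ii}$. Hence $\bar a(\tau)\le\int_0^\tau\sqrt{1+\Delta\bar a}\,\mathrm d\tau'$, and so $\bar a\le\tau+\Delta\tau^2/4$.

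Second, the optimum enters. Encode $\hat{\boldsymbol y}$ by signs. By (23), the inequality $\hat{\boldsymbol y}^{\rm T}\mathbf K\hat{\boldsymbol y}\ge0$ gives

$$\langle a(1-\cos\theta)\rangle_w\ \le\ 1+2\nu(\tau+\Delta\tau^2/4). \tag{24}$$

Let $\tau_1=2/\sqrt{\Delta\nu}$. The right-hand side of (24) is at most $11/3$ at $\tau_1$, and its mean over $[0,\tau_1]$ is at most $2$.

Third, most edges have become rigid by time $\tau_1$. One has $\mathrm d\sqrt a/\mathrm d\tau=\frac12(a\sin^2\theta)^{-1/2}$, so Jensen's inequality yields

$$\frac1{a(\tau_1)}\le\frac4{\tau_1^3}\int_0^{\tau_1}a\sin^2\theta\,\mathrm d\tau.$$

With $\sin^2\theta\le2(1-\cos\theta)$ and (24), it follows that $\langle1/a(\tau_1)\rangle_w\le16/\tau_1^2=4\Delta\nu$.

Finally, $\theta/\pi\le\sin(\theta/2)$ on $[0,\pi]$. At time $\tau_1$ the Cauchy–Schwarz inequality gives

$$(1-E_f)^2\le\tfrac12\langle a(1-\cos\theta)\rangle_w\,\langle1/a\rangle_w\le\tfrac{22}3\Delta\nu<9\Delta\nu.\qquad□$$

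On regular graphs this is the order $1-O(\sqrt\nu)$ that is achieved by semidefinite programming and by the spectral method of Trevisan (2012).

### 5.3 Noisy Decoding

The feedback can also be limited by a device from robust optimization, see Beyer and Sendhoff (2007). The utility $W$ is now the fitness of the labeling decoded from the vectors $\boldsymbol x_a+s\boldsymbol\xi_a$, where $s>0$ and the $\boldsymbol\xi_a$ are independent standard normal vectors.

The candidate solution of an individual is still its noise-free decoding, and $E_f$ still refers to that decoding. This utility is not $f$-compliant, because a robustly encoded cut can outscore a better but fragile one.

Put $\rho=1/(1+s^2)$ and $\beta=\sqrt{1-\rho^2}$. The noise multiplies every correlation by $\rho$, so $E_W=1-\langle h_2(\rho C)\rangle_w$. The derivative of $h_2(\rho C_{ij})$ is $\rho u_{ij}/\pi$, where

$$u_{ij}=(1-\rho^2C_{ij}^2)^{-1/2}\in[1,1/\beta].$$

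Take $\mathbf C^*=\hat{\boldsymbol y}\hat{\boldsymbol y}^{\rm T}$, with $\hat{\boldsymbol y}$ encoded by signs. Goemans and Williamson (1995) showed that $\frac1\pi\arccos c\ge\alpha_{\rm GW}\frac{1-c}2$ on $[-1,1]$. Therefore

$$\mathrm{Tr}[\mathbf G(\mathbf C_\varepsilon-\mathbf C)]=\frac\rho\pi\Big[\langle u(1-C_\varepsilon)\rangle_w-\langle u(1-C)\rangle_w\Big]\ \ge\ \frac{2\rho}\pi\Big[(1-\varepsilon)\hat f-\frac{E_f(\mathbf C)}{\alpha_{\rm GW}\beta}\Big]. \tag{25}$$

**Theorem 5 (Noisy decoding on arbitrary graphs).** *Let $k=2$, $s>0$ and $\varepsilon\in(0,1)$. Run strategy (5) with the noisy utility, any population size, and the parameters (20) for $\mu=2\rho/(\pi\alpha_{\rm GW}\beta)$. For every graph with nonnegative weights, there is a generation $n<n_{\max}$ in which the noise-free decodings have expected fitness at least*

$$\boxed{\,\alpha_{\rm GW}\sqrt{1-(1+s^2)^{-2}}\;\hat f-2\varepsilon.}$$

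*Proof.* Inequality (25) is condition (18) with $V=\alpha_{\rm GW}\beta\hat f$, so Lemma 3 applies. □

For $s=3$ the factor already exceeds $0.874$. It tends to $\alpha_{\rm GW}$ as $s\to\infty$.

## 6 Conclusions

Passing to expected values can remove the local optima of a hard problem while sampling remains easy. With four or more labels, the landscape over the correlation matrices is concave. The hardness of Max-$k$-Cut shows up only as the gap between the best distribution of the family and the best cut. Covariance adaptation is usually understood as learning a local metric. Here it performs a global optimization whose target is at least as good as the result of the Frieze–Jerrum algorithm.

For the utilities considered, the need to give up $f$-compliance depends on the number of labels. With three or more labels the plain fitness suffices. With two labels its worst-case ratio in the infinite population model is that of random guessing, whereas noisy decoding approaches the Goemans–Williamson ratio.

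The scope of the analysis should be kept in mind. The mean is fixed at zero, the variances are fixed at one, and the utilities are linear in the measured fitness. Nothing has been proven for rank-based weights or for a freely evolving mean, as used in the CMA-ES. Theorems 3 and 4 concern the flow only. It remains open whether the ratio $0.836$ is reached for three labels, and which other constraint types lead to a concave landscape.
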